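# Noise-Free Bayesian Optimization with Product Priors: Optimal Rates with Dimension-Free Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process priors whose covariance is a product of univariate kernels are a standard model for expensive black-box functions. The number of evaluations needed to maximize such a function to expected accuracy $\varepsilon$ has remained unknown, even for the Brownian sheet, where the available upper bounds are polynomial in $1/\varepsilon$. We show that $\Theta(\log^2(1/\varepsilon))$ evaluations on average are necessary and sufficient for the Brownian sheet in every dimension $d\ge2$. For products of Matérn kernels of non-integer smoothness $\nu<2$, the answer is $\Theta((\log(1/\varepsilon))^{1+1/(2\nu)})$. With a fixed budget of $n$ evaluations and any non-integer $\nu$, the optimal expected loss is $\exp(-n^{2\nu/(2\nu+1)})$, up to logarithmic factors in the exponent. The powers $1+1/(2\nu)$ and $2\nu/(2\nu+1)$ do not depend on the dimension. The upper bounds are attained by a tree search that lets the posterior stand in for the objective at most nodes.

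## 1 Introduction

We study the maximization of a function $f$ on $\mathcal X=[0,1]^d$, $d\ge 2$, drawn from a known Gaussian process (GP). A procedure, possibly randomized, evaluates $f$ exactly at $N$ adaptively chosen points and returns a point $\hat x$. Its loss is
$$r=f^*-f(\hat x),\qquad f^*=\max_{x\in\mathcal X}f(x).$$
The budget may be imposed on average or on every run, which gives two measures of difficulty:
$$\operatorname{comp}(\varepsilon)=\inf\{\mathbb EN:\ \mathbb Er\le\varepsilon\},\qquad e(n)=\inf\{\mathbb Er:\ N\le n\}.$$
The first is the *average-case complexity* of global optimization. The second is the loss of the Bayes-optimal policy in *Bayesian optimization* (BO).

Wasilkowski (1992) gave upper bounds on the average-case complexity and stressed that its true order was unknown even in simple instances. Most later progress concerns Brownian motion on an interval. There, non-adaptive methods have error of order $n^{-1/2}$ (Ritter, 1990), adaptive methods attain every polynomial rate (Calvin et al., 2017), and $O(\log^2(1/\varepsilon))$ evaluations suffice on average (Grill et al., 2018). Calvin (2007) proved an error lower bound of $\exp(-cn/\log n)$.

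In several dimensions, Grünewälder et al. (2010) and Vazquez and Bect (2011) bound the expected loss by a power of $n$ that deteriorates with $d$. Much faster rates were obtained by de Freitas et al. (2012) and Kawaguchi et al. (2015) under regularity conditions near the maximizer. Their constants depend on the sample path, so they do not bound the expected loss.

This paper treats priors with product covariances. These include the Brownian sheet, which is the classical multivariate prior of average-case analysis (Ritter, 2000), and the separable models used in computer experiments (Sacks et al., 1989; Jones et al., 1998). To our knowledge, only polynomial upper bounds on the expected loss were available for the priors we consider. We determine $\operatorname{comp}(\varepsilon)$ up to constants for the Brownian sheet and for non-integer smoothness below two. For every non-integer smoothness, we determine $\log(1/e(n))$ up to logarithmic factors.

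## 2 BO with product GP priors

Let $f\sim\mathrm{GP}(0,\kappa)$ have continuous paths, with
$$\kappa(x,y)=\prod_{i=1}^d\kappa_i(x_i,y_i).$$
Write $\mathcal H_i$ for the reproducing kernel Hilbert space of $\kappa_i$, and $\phi_i(x_i)=\kappa_i(x_i,\cdot)$. The space of $\kappa$ is $\mathcal H=\bigotimes_i\mathcal H_i$, with feature map $\phi(x)=\bigotimes_i\phi_i(x_i)$.

Given evaluations at $x^1,\dots,x^t$, the posterior is again Gaussian, even if the points and the stopping time were chosen adaptively. We denote its mean by $\mu(x)$. Its standard deviation is
$$\sigma(x)=\operatorname{dist}\big(\phi(x),\operatorname{span}\{\phi(x^1),\dots,\phi(x^t)\}\big).$$

### 2.1 Sparse grids

Expand each $\phi_i$ into details at successive scales. A product of fine details in several coordinates is much smaller than any one of them, so most products can be discarded. This is the construction of Smolyak (1963), which Ding et al. (2021) applied to optimization with Brownian field kernels.

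Approximating $f$ on the whole cube in this way gives only polynomial rates. We need to approximate it on a shrinking random set of near-optimal points.

## 3 Optimistic tree search

Optimistic methods (Munos, 2011) partition the domain hierarchically and refine the cells that may contain the maximizer. We use dyadic cubes. A cube $Q$ of depth $h$ has side $2^{-h}$, center $x_Q$ and $2^d$ children.

Evaluating every center is expensive. To make the failure probability as small as $e^{-L}$, the bound on the oscillation of a cell must be inflated by a factor of order $\sqrt L$. For the Brownian sheet, the resulting bound on the size of the tree is $L^d$ cells at each of $O(L)$ depths.

Wang et al. (2014) used GP confidence bounds to skip evaluations inside such a search, and proved a polynomial rate in the number of node expansions. Shekhar and Javidi (2018) decide whether to evaluate a cell by comparing the posterior width at its center with its oscillation. Our algorithm uses both devices. Our analysis counts the evaluations that remain.

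## 4 LaTS

Lazy Tree Search (LaTS) takes an accuracy parameter $L$. With the smoothness $\nu$ of Section 5, set
$$\alpha=\min\{\nu,1\},\qquad s_h=2^{-\alpha h},\qquad H=\lceil 2L/\alpha\rceil,\qquad\beta=C_0\sqrt L,$$
where $C_0$ is a sufficiently large constant depending on the prior.

**Algorithm 1 (LaTS).** Set $\mathcal A_0=\{\mathcal X\}$. For $h=0,\dots,H$:

1. Visit the cubes $Q\in\mathcal A_h$ in a fixed order. If $\sigma(x_Q)>s_h$, evaluate $f(x_Q)$ and update the posterior.
2. Keep the cubes with $\mu(x_Q)\ge\max_{Q'\in\mathcal A_h}\mu(x_{Q'})-3\beta s_h$.
3. Let $\mathcal A_{h+1}$ consist of the children of the kept cubes.

Return the center with the largest posterior mean in $\mathcal A_H$.

Under a fixed budget, the algorithm returns an arbitrary point if the budget runs out.

## 5 Analysis

We state the assumptions and main results here, and give the proofs in the Appendix. The prior is of one of two types.

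**Assumption 1 (Sobolev factors).** For some non-integer $\nu>0$, each $\mathcal H_i$ equals $H^{\nu+1/2}[0,1]$ with an equivalent norm.

This covers Matérn-$\nu$ factors with arbitrary length scales, including the usual choices $\nu=1/2,3/2,5/2$. It also covers the factors $\exp(-\theta_i|x_i-y_i|^{p})$ for $0<p<2$, with $\nu=p/2$.

**Assumption 2 (Brownian sheet).** Each $\kappa_i(x,y)=\min\{x,y\}$. In this case $\mathcal H_i=\{g\in H^1[0,1]:g(0)=0\}$, and we set $\nu=1/2$.

The main results follow from Theorems 1–4 in the Appendix. All constants depend only on $d$ and the kernels.

**Corollary 1 (Average budget).** *Under Assumption 1 with $\nu<2$, or under Assumption 2, as $\varepsilon\to0$,*
$$\operatorname{comp}(\varepsilon)=\Theta\Big((\log(1/\varepsilon))^{1+\frac1{2\nu}}\Big).$$

**Corollary 2 (Fixed budget).** *Under Assumption 1, with $q=2d+(d+1)/\nu$, for all large $n$,*
$$\exp\Big(-Cn^{\frac{2\nu}{2\nu+1}}\Big)\le e(n)\le \exp\Big(-c\,(n/\log^q n)^{\frac{2\nu}{2\nu+1}}\Big).$$

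LaTS attains both upper bounds. For the Brownian sheet, Corollary 1 gives $\Theta(\log^2(1/\varepsilon))$. For a product of Matérn-$5/2$ kernels, Corollary 2 gives $e(n)=\exp(-n^{5/6+o(1)})$ in every dimension.

We now sketch the argument. The number of evaluations at a given depth is controlled by the dimension of a subspace that approximates $\phi$ on the near-optimal set. At accuracy $2^{-\nu j}$, that set meets $O(1)$ cubes of side $2^{-j}$ on average. On a small cube, only details in one coordinate at a time matter. Each cube therefore costs $O(L^{1/(2\nu)})$ evaluations, and there are $O(L)$ depths.

The fixed budget is harder, because the cost must be controlled outside an event of probability $e^{-L}$. If $f$ is nearly additive on a region, then $M$ near-ties in each coordinate produce $M^d$ near-optimal cubes. Counting cubes would bring the dimension back into the exponent. We instead count boxes of prescribed volume and varying shape. Lemma 6 arranges these into polylogarithmically many families. Within each family, the prior perturbs the boxes independently, which makes many near-ties exponentially unlikely.

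## 6 Discussion

For the product priors studied here, the dimension affects the average-case complexity only through constants, and the fixed-budget rate through at most logarithmic factors in the exponent. For the Brownian sheet, our bounds are $O(L^{d+1})$ visited nodes and $O(L^2)$ evaluations on average.

The results have limits. Corollary 2 leaves a logarithmic gap. It also does not cover the Brownian sheet, although it covers the kernel $\prod_i(1+\min\{x_i,y_i\})$. Integer $\nu$ is excluded because the Taylor bound (1) then acquires a logarithm. For $\nu>2$ we prove only an upper bound on $\operatorname{comp}(\varepsilon)$. For $\nu>1$ we control the number of evaluations but not the size of the tree. The dependence of the constants on $d$ remains open.

## A Proofs

The constants $C,c>0$ may change from line to line, and $L$ is sufficiently large. Statements hold under either assumption unless one is specified.

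A dyadic interval of level $j$ is a closed subinterval $[k2^{-j},(k+1)2^{-j}]$ of $[0,1]$. A *box* $R$ is a product of $d$ dyadic intervals. Its volume is $|R|$, and its *double* $2R$ is the open concentric rectangle with doubled sides. A family of boxes is *separated* if their doubles are pairwise disjoint. Put
$$\eta_j=2^{-\nu j},\qquad A(\eta)=\{x:f(x)\ge f^*-\eta\},$$
and let $M_j$ be the number of level-$j$ cubes that meet $A(\eta_j)$.

For $A\subseteq\mathcal X$, let $D(A,s)$ be the least dimension of a subspace $V\subseteq\mathcal H$ with $\operatorname{dist}(\phi(x),V)\le s$ for all $x\in A$. This quantity is subadditive under unions.

We use the following known results.

**Embeddings** (Triebel, 1983). For non-integer $\nu$, the space $H^{\nu+1/2}[0,1]$ embeds in $C^\nu[0,1]$. Take Riesz representers of the Taylor coefficients at $z\in[0,1]$. This gives an $\mathcal H_i$-valued polynomial $p_z$ of degree at most $\lfloor\nu\rfloor$ with
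$$\|\phi_i(x)-p_z(x)\|\le C|x-z|^\nu.\tag{1}$$
The embedding also gives $\|\phi(x)-\phi(y)\|\le C|x-y|^\alpha$. For $\nu<2$, the embedding in the Besov space $B^\nu_{\infty,2}$ gives
$$\sum_{j\ge0}\eta_j^{-2}\sup_{x,\ |u|\le2^{-j}}|g(x+u)+g(x-u)-2g(x)|^2\le C\|g\|^2_{H^{\nu+1/2}},\tag{2}$$
where $x\pm u\in[0,1]$.

**Gaussian suprema** (Adler and Taylor, 2007). We use Dudley's entropy bound and Gaussian concentration. The latter says that a continuous seminorm of $f$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2v^2)}$, where $v$ is the supremum of the seminorm on the unit ball of $\mathcal H$.

**Small balls.** The unit ball of $H^{\nu+1/2}[0,1]$ has sup-norm entropy $O(\eta^{-1/(\nu+1/2)})$ (Birman and Solomjak, 1967). By Li and Linde (1999), a centered process $g$ with this reproducing space therefore satisfies
$$\mathbb P(\|g\|_\infty\le\eta)\ge\exp(-C\eta^{-1/\nu}),\qquad 0<\eta\le1.\tag{3}$$

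**Lower tails** (Li and Shao, 2004). For the Brownian sheet and small $\eta$,
$$\mathbb P(f^*\le\eta)\le\exp(-c\log^d(1/\eta)).\tag{4}$$

### A.1 Technical Lemmas

**Lemma 1.** *For a measurable set $E$ of functions and $\psi\in\mathcal H$,*
$$\mathbb P(E)^2\le e^{\|\psi\|^2}\,\mathbb P(E+\psi)\,\mathbb P(E-\psi).$$

*Proof.* The Cameron–Martin formula gives $\mathbb P(E\pm\psi)=e^{-\|\psi\|^2/2}\,\mathbb E[1_Ee^{\mp\xi}]$, where $\xi$ is the Gaussian variable associated with $\psi$. Apply Cauchy–Schwarz. ∎

Fix a smooth $b:\mathbb R\to[0,1]$ that equals one on $[0,1]$ and is supported in $(-1/2,3/2)$. Let $b_I$ be its rescaling to a dyadic interval $I$. For $R=\prod_iI_i$, let $b_R=\bigotimes_ib_{I_i}$. By scaling, $\|b_I\|_{\mathcal H_i}\le C|I|^{-\nu}$. Under Assumption 2 this requires $b_I(0)=0$.

**Lemma 2.** *Under Assumption 1 there is $c>0$ such that, for every finite collection of boxes, the kernel $\kappa(x,y)-c\sum_R|R|^{2\nu}b_R(x)b_R(y)$ is positive semidefinite.*

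*Proof.* Let $g_j=\sum_Ia_I|I|^\nu b_I$, with the sum over level $j$, and let $n_j$ be the Euclidean norm of these coefficients $a_I$. Bounded overlap gives
$$\|g_j\|_{H^k(\mathbb R)}\le C_k2^{j(k-\nu-1/2)}n_j$$
for integers $k\ge0$. Interpolation extends this to real $k\ge0$. For $j\le j'$, it follows that
$$|\langle g_j,g_{j'}\rangle_{H^{\nu+1/2}}|\le\|g_j\|_{H^{\nu+1}}\|g_{j'}\|_{H^\nu}\le C2^{(j-j')/2}n_jn_{j'}.$$
Hence $(a_I)\mapsto\sum_Ia_I|I|^\nu b_I$, with the sum over all levels, is bounded from $\ell^2$ to $\mathcal H_i$. The tensor product of these maps is bounded, and so is its adjoint. Thus $\sum_R|R|^{2\nu}\langle b_R,\psi\rangle^2\le C\|\psi\|^2$ for all $\psi\in\mathcal H$. Take $\psi$ to be a finite combination of features. ∎

The determinant argument in the next lemma follows DeVore et al. (2013).

**Lemma 3.** *Outside an event of probability at most $2^{-Hd}e^{-2L}$, LaTS has loss at most $e^{-L}$, every cube of $\mathcal A_h$ with $1\le h\le H$ lies in $A(14\beta s_h)$, and*
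$$N\le1+C\sum_{h=1}^HD\big(A(14\beta s_h),\,s_h/2\big).\tag{5}$$

*Proof.* After step 1 at depth $h$, every active center has $\sigma(x_Q)\le s_h$. So $|f(x_Q)-\mu(x_Q)|\le\beta s_h$, except with conditional probability $2e^{-\beta^2/2}$. By Dudley's bound and concentration, any fixed cube of depth $h$ satisfies $\sup_Q|f-f(x_Q)|\le\beta s_h$, except with probability $e^{-c\beta^2}$. There are at most $2^{Hd+1}$ cubes, and $H=O(L)$. For large $C_0$, all these inequalities hold with the stated probability. Assume that they do.

An active cube containing a maximizer has $\mu(x_Q)\ge f^*-2\beta s_h$, and every active center has mean at most $f^*+\beta s_h$. Such a cube is therefore kept, at every depth. It follows that each kept cube has $\mu(x_Q)\ge f^*-5\beta s_h$ and lies in $A(7\beta s_h)$. Since $s_{h-1}\le2s_h$ and $7\beta s_H\le e^{-L}$, the first two claims follow.

Fix $h\ge1$. Write $s=s_h$ and $m=D(A(14\beta s),s/2)$, and suppose that $k>m$ points are evaluated at this depth. Project their features onto the orthogonal complement of the features evaluated at earlier depths. Each projection has norm at most $Cs$, by comparison with the center of the parent cube.

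The Gram determinant of the projections is the product of the successive posterior variances, so it exceeds $s^{2k}$. The trace is at most $kC^2s^2$. The projections lie within $s/2$ of a space of dimension at most $m$, so the smallest $k-m$ eigenvalues sum to at most $ks^2/4$. The arithmetic–geometric mean inequality gives
$$1<\Big(\frac{kC^2}{m}\Big)^m\Big(\frac{k}{4(k-m)}\Big)^{k-m}\le(4C^2)^m2^{-k},$$
where the first factor is one if $m=0$. Hence $k\le m\log_2(4C^2)$. ∎

**Lemma 4.** *For a cube $Q$ of level $j$ and $K\ge1$,*
$$D(Q,\eta_j/K)\le CK^{1/\nu}(1+K2^{-j}).$$

*Proof.* On a side of $Q$, let $P_a(x)=p_z(x)$, where $z$ is the left endpoint of a level-$(j+a)$ subinterval containing $x$. Put $\delta_0=P_0$ and $\delta_a=P_a-P_{a-1}$. By (1), we have $\phi_i=\sum_a\delta_a$, with $\|\delta_0\|\le C$ and $\|\delta_a\|\le C\eta_j2^{-\nu a}$ for $a\ge1$. The values of $\delta_a$ span at most $C2^a$ dimensions.

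Expand the tensor product. A term whose multi-index $a$ has $p$ nonzero entries has norm at most $C\eta_j^p2^{-\nu|a|}$ and spans at most $C2^{|a|}$ dimensions. For $\lambda\ge1$, keep the terms with $p\le1$ and $|a|\le\lambda$, and those with $p\ge2$ and $|a|\le(1+\nu/2)\lambda-j$. The other terms have total norm at most
$$C\eta_j2^{-\nu\lambda}\big(1+\lambda^{d-1}2^{-\nu^2\lambda/2}\big)\le C\eta_j2^{-\nu\lambda}.$$
The kept terms span at most
$$C2^\lambda+C\lambda^{d-1}2^{(1+\nu/2)\lambda-j}\le C2^\lambda(1+2^{\nu\lambda-j})$$
dimensions. Choose $2^{\nu\lambda}$ to be a large constant multiple of $K$. ∎

**Lemma 5.** $\sup_j\mathbb EM_j<\infty$.

*Proof.* Write $\Delta(Q)=f^*-\max_Qf$, and fix an integer $j_0$ with $2^{\nu j_0}\ge2d+1$.

*Sobolev factors.* For $Q=\prod_iI_i$ of level $j$, put $\tau=\eta_j$ and
$$\psi(x)=2\tau\sum_ib_{I_i}(x_i).$$
Then $\|\psi\|\le C$ and $0\le\psi\le2d\tau$. Moreover, $\psi=2d\tau$ on $Q$, and $\psi\le2(d-1)\tau$ outside $2Q$.

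Suppose $\Delta(Q)\le\tau$. Then every maximizer of $f+\psi$ lies in $2Q$, and the gap of $Q$ for $f-\psi$ is at most $(2d+1)\tau$. Lemma 1 gives
$$\mathbb P(\Delta(Q)\le\tau)^2\le C\,\mathbb P(\operatorname{argmax}f\subseteq2Q)\ \mathbb P(\Delta(Q)\le(2d+1)\tau).\tag{6}$$
Summed over $Q$, the first probability on the right is at most $C$, since the doubles have bounded overlap. By passing to ancestors, the second sums to at most $2^{dj_0}\mathbb EM_{j-j_0}$. Cauchy–Schwarz now yields $\mathbb EM_j\le C(\mathbb EM_{j-j_0})^{1/2}$. The first $j_0$ terms of the sequence are bounded, so all are.

*Brownian sheet.* For $a=2^{-k}$, let $\pi(a)$ be the probability that $A(\sqrt a)$ meets $\{\min_ix_i\le2a\}$. For $a\le1/2$, the maximum of $f$ over $\{x_i\le2a\}$ has the law of $\sqrt{2a}\,f^*$. Hence
$$\pi(a)\le\mathbb P(f^*\le2a^{1/4})+d\,\mathbb P(\sqrt{2a}\,f^*>a^{1/4}).$$
By (4), concentration and $d\ge2$, this decays faster than every power of $a$.

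The set $U_a=\{a/2\le\min_ix_i\le a\}$ is a union of cubes of level $k+1$. For $j\ge k+1$, let $m_j$ be the expected number of level-$j$ cubes in $U_a$ with $\Delta(Q)\le\tau:=a^d\eta_j$. If $j\le k+j_0$, counting all cubes gives $m_j\le Ca^{-d}\pi(a)$. For larger $j$, use
$$\psi(x)=2\tau\sum_ib_{I_i}(x_i)\prod_{l\ne i}\min\{1,2x_l/a\}.$$
It has norm at most $Ca^{d-(d-1)/2}\le C$ and satisfies the same pointwise bounds as before. So (6) holds. Since $2Q\subseteq\{\min_ix_i\le2a\}$, summation gives $m_j\le C(\pi(a)m_{j-j_0})^{1/2}$. By induction, $m_j\le Ca^{-d}\pi(a)$ for all $j\ge k+1$.

Now count the level-$j$ cubes in $U_a$ with gap at most $\eta_j=a^d\eta_{j-2dk}$. If $j-2dk\ge k+1$, their expected number is at most $2^{2d^2k}m_{j-2dk}$. Otherwise it is at most $2^{jd}\pi(a)$, with $j\le(2d+1)k$. Both bounds are at most $Ca^{-C}\pi(a)$, which is summable over dyadic $a$.

The remaining cubes touch a face $\{x_i=0\}$. They contribute at most $2^{jd}\pi(2^{-j})\le C$. ∎

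The next lemma is deterministic. Its families depend only on the coordinate grids, and not on the set $A$. Write $Z(\mathcal F,A)$ for the number of boxes of $\mathcal F$ that meet $A$.

**Lemma 6.** *Let $j\ge0$ and $\lambda,T\ge1$ be integers, and let $w=j+\lambda$. Let $S^1,\dots,S^d\subset[0,1]$ be nonempty sets of at most $2^T$ points each. There are separated families*
$$\mathcal F_{k,m},\qquad0\le k\le\lambda,\quad1\le m\le CT^d\lambda^{d-1},$$
*each with at most $(C2^Tw)^d$ boxes, all of volume at least $2^{-j}$, with the following property. If $\operatorname{dist}(x_i,S^i)\le2^{-w}$ for all $x\in A$ and all $i$, then*
$$D(A,\,CT^d\eta_w)\le C\sum_{k,m}2^kZ(\mathcal F_{k,m},A).$$

*Proof.* *Step 1: an expansion with $T+1$ terms.* Fix a coordinate, and number the points of $S=S^i$ in increasing order from zero. For $0\le t\le T$, let $S_t$ contain the points whose number is divisible by $2^{T-t}$. Then $S_0$ is a singleton and $S_T=S$. Each component of $\mathbb R\setminus S_t$ contains at most one point of $S_{t+1}$.

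Let $z_t(x)$ be a nearest point of $S_t$ to $x$, and let $\rho_t(x)=|x-z_t(x)|$. Define
$$\delta_{-1}(x)=p_{z_0}(x),\qquad\delta_t(x)=p_{z_{t+1}(x)}(x)-p_{z_t(x)}(x)\quad(0\le t<T).$$
By (1), we have $\|\delta_{-1}\|\le C$ and $\|\delta_t(x)\|\le C\rho_t(x)^\nu$. On a component of $\mathbb R\setminus S_t$, the function $\delta_t$ involves at most three Taylor polynomials. Its values there span at most $C$ dimensions. The sum over $t$ telescopes to $p_{z_T(x)}(x)$. Hence, for $x\in A$,
$$\Big\|\phi(x)-\sum_{\mathbf t\in\{-1,\dots,T-1\}^d}\ \bigotimes_i\delta^i_{t_i}(x_i)\Big\|\le C\eta_w.\tag{7}$$

*Step 2: Whitney boxes.* Put $\mathcal W_{-1}=\{[0,1]\}$. For $t\ge0$, let $\mathcal W_t$ consist of the dyadic intervals $I$ that contain a point $x$ with $4|I|\le\rho_t(x)<8|I|$. On $2I$ we have $2|I|\le\rho_t\le10|I|$. This has three consequences:

- Each $I\in\mathcal W_t$ lies in one component of $\mathbb R\setminus S_t$.
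- Members whose doubles intersect have lengths within a factor of five. In particular, $\mathcal W_t$ has bounded overlap.
- There are at most $C2^T$ members of each length.

Let $\mathcal W_{\mathbf t}=\prod_i\mathcal W^i_{t_i}$. If the term $\mathbf t$ in (7) is nonzero at $x$, then $x$ lies in some $W\in\mathcal W_{\mathbf t}$, and the term has norm at most $C|W|^\nu$. Its values on $W$ span at most $C$ dimensions. Discarding the terms with $|W|<2^{-w}$ gives
$$D(A,CT^d\eta_w)\le C\sum_{\mathbf t}\#\{W\in\mathcal W_{\mathbf t}:|W|\ge2^{-w},\ W\cap A\ne\emptyset\}.\tag{8}$$

*Step 3: enlargement.* Fix $\mathbf t$. We assign a box $R\supseteq W$ and an index $k$ to each $W\in\mathcal W_{\mathbf t}$ of volume at least $2^{-w}$. There are at most $(C2^Tw)^d$ such $W$. We use one observation twice. If boxes with intersecting doubles always have comparable side lengths in every coordinate, then the intersection graph of the doubles has bounded degree. Such a collection splits into $C$ separated families.

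If $|W|\ge2^{-j}$, take $R=W$ and $k=0$. The observation applies by Step 2.

Otherwise $|W|=2^{-j-k}$ with $1\le k\le\lambda$. Suppose first that $j\ge d\lambda$. A shortest side of $W$, say side $i$, then has level at least $k$. Replace it by its $k$-th dyadic ancestor to obtain $R$, of volume $2^{-j}$. Consider two such boxes, with the same $i$ and $k$, whose doubles intersect. Their sides other than $i$ are comparable by Step 2. Their volumes are equal, so their $i$-th sides are comparable too. The observation applies again.

Suppose instead that $j<d\lambda$. Take any box $R\supseteq W$ of volume $2^{-j}$. There are at most $(d\lambda)^{d-1}$ possible shapes, and the boxes of one shape split into $2^d$ separated families.

For each $\mathbf t$ and $k$, we have obtained at most $C\lambda^{d-1}$ separated families. By bounded overlap and a comparison of volumes, each $R$ is assigned to at most $C2^k$ boxes $W$. If $W$ meets $A$, so does $R$. Substituting in (8) proves the lemma. ∎

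We also need a Gaussian bound on near-ties, in the spirit of the isolation lemma of Mulmuley et al. (1987).

**Lemma 7.** *Let $P\ge2$, and let $(Y_i)$ be at most $P$ independent Gaussians with unit variance and arbitrary means. Let $\zeta=c/\sqrt{\log P}$ for a small absolute constant $c$, and let $Z=\#\{i:Y_i\ge\max_lY_l-\zeta\}$. Then $\mathbb E\,2^{Z/2}\le CP^2$.*

*Proof.* Fix $u\in\zeta\mathbb Z$. Let $Z_u$ count the $Y_i$ in $(u-2\zeta,u]$, and put
$$a_i=\mathbb P(u-2\zeta<Y_i\le u),\qquad a_i'=\mathbb P(Y_i>u),\qquad z_0=\sqrt{2\log P}+1.$$
If $u-\mathbb EY_i>z_0$, then $a_i\le1/P$. Otherwise, shifting the interval by $2\zeta$ or by $4\zeta$ multiplies the density by at least $e^{-4\zeta z_0-8\zeta^2}\ge1/2$. The two shifted intervals are disjoint and lie above $u$, so $a_i\le a_i'$. Therefore
$$\mathbb E\big[2^{Z_u};\ \max_lY_l\le u\big]=\prod_i(1-a_i'+a_i)\le e.$$
When the maximum lies in $(u-\zeta,u]$, we have $Z\le Z_u$. By Cauchy–Schwarz,
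$$\mathbb E\,2^{Z/2}\le\sqrt e\sum_i\sum_{u\in\zeta\mathbb Z}\mathbb P(u-\zeta<Y_i\le u)^{1/2}\le CP/\sqrt\zeta\le CP^2.\qquad∎$$

### A.2 Main Results

#### A.2.1 Upper Bounds

**Theorem 1.** *LaTS satisfies $\mathbb Er\le Ce^{-L}$ and $\mathbb EN\le CL^{1+1/(2\nu)}$. If $\nu<1$, it visits at most $CL^{1+d/(2\nu)}$ nodes on average.*

*Proof.* Since $r\le2\|f\|_\infty$, Cauchy–Schwarz shows that the exceptional event of Lemma 3 contributes at most $Ce^{-L}$ to the loss. It contributes at most two to the expected numbers of nodes and evaluations.

For $h\ge1$, let $j=j(h)$ be the largest integer $j\ge0$ with $\eta_j\ge14\beta s_h$, or zero if there is none. Then $A(14\beta s_h)$ is covered by $M_j$ cubes of level $j$, and $s_h/2\ge\eta_j/(C\beta)$. Each positive value of $j$ occurs $O(1)$ times, and zero occurs $O(\log L)$ times. By (5) and Lemmas 4 and 5,
$$\mathbb EN\le C\beta^{1/\nu}\sum_{h=1}^H\big(1+\beta2^{-j(h)}\big)\le C\beta^{1/\nu}(H+\beta\log L)\le CL^{1+1/(2\nu)}.$$
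If $\nu<1$, then $1\le2^{h-j(h)}\le C\beta^{1/\nu}$. Outside the exceptional event, this gives $|\mathcal A_h|\le C\beta^{d/\nu}M_{j(h)}$. Sum over $h$ and use Lemma 5. ∎

**Theorem 2.** *Under Assumption 1, with probability at least $1-2e^{-2L}$, LaTS has loss at most $e^{-L}$ and*
$$N\le CL^{1+1/(2\nu)}(\log L)^q.$$

*Proof.* Put $\theta=1/\log L$. There are $O(\log L)$ depths with $14\beta s_h>\theta$. By Lemma 4 with $j=0$, each contributes at most $C(\beta/\theta)^{1+1/\nu}$ to (5). Their total is $O(L^{1+1/(2\nu)})$.

To every other depth, assign the largest $j\ge0$ with $\theta\eta_j\ge14\beta s_h$. Each $j$ occurs $O(1)$ times, and $j\le J$ for some $J=O(L)$. It therefore suffices to bound
$$\Sigma=\sum_{j=0}^JD\big(A(\theta\eta_j),\ c_1\theta\eta_j/\beta\big),\qquad c_1=2^{-\nu}/28,$$
outside an event of probability $e^{-2L}$. Set
$$\ell=\lceil(d+2)\nu^{-1}\log_2L\rceil,\qquad T=\lceil\ell+(2+1/\nu)\log_2L\rceil.$$
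Let $\lambda$ be the least integer with $2^{\nu\lambda}\ge C_1\sqrt L(\log L)^{d+1}$. Choose $C_1$ so large that the accuracy $CT^d\eta_{j+\lambda}$ of Lemma 6 is at most $c_1\theta\eta_j/\beta$. For large $L$ we have $2^\lambda\le L^{1/\nu}$.

*Step 1: independent layers.* With independent standard Gaussians $\xi_{j,R}$, define
$$g_j=c_0\eta_j\sum_{R:\,|R|\ge2^{-j}}\xi_{j,R}\,b_R,\qquad0\le j\le J.$$
The coefficient of $b_R$ in $\sum_jg_j$ has variance at most $Cc_0^2|R|^{2\nu}$. For a small constant $c_0$, Lemma 2 lets us realize $f$ as the sum of $\sum_jg_j$ and an independent Gaussian process. That process has a continuous version, since its increments have smaller variance than those of $f$.

There are $e^{O(L)}$ coefficients. Outside an event of probability $e^{-3L}$, all are at most $C\sqrt L$ in absolute value. At any point, at most $C(j+1)^d$ bumps of $g_j$ are nonzero. So, outside that event,
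$$\|g_j\|_\infty\le L^{d+1}\eta_j\quad\text{for all }j.\tag{9}$$

Fix a residue class modulo $\ell$. Until the last step, the indices $j$ and $j'$ range over this class. For $-\ell\le j\le J$, put $F_j=f-\sum_{j<j'\le J}g_{j'}$. For $j\ge 0$ we have $F_j=F_{j-\ell}+g_j$, and $g_j$ is independent of the past $(F_{j'})_{j'<j}$. Set $B_j=\mathcal X$ for $j<0$, and
$$B_j=B_{j-\ell}\cap\{F_j\ge\max F_j-2\theta\eta_j\}\qquad(j\ge0).$$
Under (9), we have $\|f-F_j\|_\infty\le2\eta_j/L\le\theta\eta_j/2$. Induction on $j$ then gives
$$A(\theta\eta_j)\subseteq B_j.\tag{10}$$

*Step 2: near-ties across levels.* Let $P$ be a fixed power of $L$. For each $j\ge0$, let $\mathcal F_j$ be a separated family of at most $P$ boxes of volume at least $2^{-j}$, determined by the past.

Condition on the past and on the coefficients of $g_j$ outside $\mathcal F_j$. On a box $R\in\mathcal F_j$, the bump $b_R$ equals one and the other bumps of the family vanish. So the variables
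$$Y_R=\max_RF_j/(c_0\eta_j),\qquad R\in\mathcal F_j,$$
are independent Gaussians with unit variance. If $R$ meets $B_j$, then $Y_R$ is within $2\theta/c_0$ of their maximum. For large $L$, this tolerance is smaller than that of Lemma 7. Hence
$$\mathbb E\big[2^{Z(\mathcal F_j,B_j)/2}\mid\text{past}\big]\le CP^2.$$
The class has $O(L/\log L)$ levels. Iterating shows that $2^{\sum_jZ(\mathcal F_j,B_j)/2}$ has mean at most $e^{CL}$. By Markov's inequality,
$$\sum_jZ(\mathcal F_j,B_j)\le CL\tag{11}$$
outside an event of probability $e^{-3L}$.

*Step 3: choice of families.* A *slab* of level $j$ in direction $i$ is a box whose $i$-th side has level $j$ and whose other sides are $[0,1]$. Call $j$ *regular* if $B_{j-\ell}$ is nonempty and meets at most $2^\ell L^2$ slabs of level $j$ in each direction. Regularity is determined by the past. At a regular level we use two kinds of families.

(a) In each direction, take the level-$j$ slabs that meet $B_{j-\ell}$, split by parity into two separated families.

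(b) Subdivide the $i$-th sides of the slabs in direction $i$ to level $j+\lambda$, and let $S^i$ be the set of left endpoints. Then $|S^i|\le2^{\ell+\lambda}L^2\le2^T$. Take the families that Lemma 6 associates with these grids. Its conclusion applies to every subset of $B_{j-\ell}$.

At irregular levels, all families are empty. Every family has size at most a fixed power of $L$. After padding with empty families, the same polylogarithmic set of labels serves all levels. By a union bound, with probability at least $1-e^{-2L}$, inequality (9) holds and (11) holds for every label and every residue class.

On this event, every level is regular. The first level of a class is regular because $j<\ell$. If $j$ is regular, then (11) for the families in (a) shows that $B_j$ meets at most $2CL\le L^2$ level-$j$ slabs in each direction. By (10), $B_j$ is nonempty. So $j+\ell$ is regular.

*Step 4: summation.* Apply Lemma 6 to $A(\theta\eta_j)$, and use (10) and (11). Summing over the labels and the $\ell$ classes gives
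$$\Sigma\le C\,\ell\cdot T^d\lambda^{d-1}\cdot2^\lambda\cdot L\le CL^{1+1/(2\nu)}(\log L)^{2d+(d+1)/\nu}.$$
Lemma 3 completes the proof. ∎

#### A.2.2 Lower Bounds

**Theorem 3.** *Let $\nu<2$. Every procedure with $\mathbb Er\le e^{-L}$ has $\mathbb EN\ge cL^{1+1/(2\nu)}$.*

*Proof.* We may assume that $N<\infty$ almost surely. At the cost of one evaluation, we may also assume that $\hat x$ is evaluated. Let $\mu$ and $\sigma$ describe the final posterior.

Put $J=\lfloor c_2L\rfloor$, and let $\mathcal G$ be the grid of spacing $2^{-3J}$ in $\mathcal X$. Choose $c_2$ so small that $|\mathcal G|\le e^{L/64}$ and $e^{-L/4}\le\eta_J/\sqrt L$.

*Step 1: small loss forces small variance.* With probability $1-o(1)$, the posterior expected loss is at most $e^{-L/2}$. For any $x$ with $\sigma(x)>0$, it is at least
$$\sigma(x)\,\mathbb E(\gamma-z)^+,\qquad z=\frac{f(\hat x)-\mu(x)}{\sigma(x)},$$
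where $\gamma$ is standard normal. Suppose $\sigma(x)\ge e^{-L/4}$. Then $z\ge\sqrt L/2$, because otherwise $\mathbb E(\gamma-z)^+\ge e^{-L/8-o(L)}$.

Also, $f(x)-\mu(x)\le\sqrt L\,\sigma(x)/4$ on all of $\mathcal G$, except with probability $|\mathcal G|e^{-L/32}$. Hence, with probability $1-o(1)$,
$$\sigma(x)\le e^{-L/4}+4\,(f^*-f(x))/\sqrt L\qquad\text{for all }x\in\mathcal G.\tag{12}$$

*Step 2: small gaps at many scales.* Let $\mathbf e$ be the first coordinate vector. For $x\in\mathcal G\cap[1/4,3/4]^d$ and $3\le j\le J$, put
$$\omega_j(x)=\eta_j^{-1}\max_{|u|\le2^{-j}}|f(x+u\mathbf e)+f(x-u\mathbf e)-2f(x)|.$$
By the embedding in $C^\nu$, the second differences at $u$ and $u'$ differ by at most $C\eta_j(2^j|u-u'|)^\alpha$ in $L^2$. Dudley's bound and concentration give $\mathbb E\,\omega_j(x)^2\le C$.

The seminorm $(\sum_j\omega_j(x)^2)^{1/2}$ therefore has mean at most $C\sqrt J$. It is at most $C$ on the unit ball of $\mathcal H$, by (2) applied to restrictions to a line. Concentration and a union bound show that, with probability $1-o(1)$, we have $\sum_j\omega_j(x)^2\le CJ$ for all these $x$.

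With probability at least some $p_0>0$, a maximizer lies in $[1/4,3/4]^d$. To see this, apply Lemma 1 to the event $\{\|f\|_\infty\le C\}$ and a large bump supported in that cube. Let $x^0$ be a nearest grid point to such a maximizer. The paths are Hölder of order $0.4\nu<\alpha$, so $f^*-f(x^0)\le\eta_J$, except with probability $o(1)$.

Assume all these events. At least $J/2$ levels satisfy $\omega_j(x^0)\le C$. Since $f(x^0-u\mathbf e)\le f^*$, at each such level
$$f^*-f(x^0+u\mathbf e)\le2(f^*-f(x^0))+\eta_j\omega_j(x^0)\le C\eta_j\qquad(|u|\le2^{-j}).$$
By (12), the grid points of this segment have $\sigma\le C\eta_j/\sqrt L$.

*Step 3: counting evaluations.* Let $X$ be the set of first coordinates of the evaluated points. For $x\in[1/8,7/8]^d$, put $\rho=\min\{\operatorname{dist}(x_1,X),1/8\}$. If $\rho>0$, take a bump in the first coordinate with height one at $x_1$ and radius $\rho$, and multiply it by $\prod_{i\ge2}y_i$. This function of $y$ vanishes at all evaluated points, has norm at most $C\rho^{-\nu}$, and is at least $c$ at $x$. Hence $\sigma(x)\ge c\rho^\nu$.

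At each level found in Step 2, every grid coordinate in $x^0_1+(2^{-j-1},2^{-j})$ is therefore within $C2^{-j}L^{-1/(2\nu)}$ of $X$. The grid spacing is smaller than this distance. So the interval contains at least $cL^{1/(2\nu)}$ points of $X$. These intervals are disjoint, which gives $N+1\ge cJL^{1/(2\nu)}$ with probability at least $p_0-o(1)$. ∎

**Theorem 4.** *Under Assumption 1 with $\nu>1$, for all large $n$,*
$$e(n)\ge\exp\big(-Cn^{2\nu/(2\nu+1)}\big).$$

*Proof.* By conditioning on the random seed, we may assume that the procedure is deterministic. Let $\Gamma=[0,1]\times\{1\}^{d-1}$, and let $\eta>0$ be small.

By (3), we have $|f|\le\eta$ on $\Gamma$ with probability at least $\exp(-C\eta^{-1/\nu})$. Since $\nu>1$, the paths are $C^1$ and $\|\nabla f\|_\infty$ has a Gaussian tail. Let $G=C_2\eta^{-1/(2\nu)}$ with $C_2$ large. Then requiring also that $\|\nabla f\|_\infty\le G$ loses at most half of this probability.

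Add to such a path the function $-G\sum_{i\ge2}(1-x_i)$, whose norm is at most $CG$. The result belongs to
$$E=\{f:\ \max_{\mathcal X}f\le\eta,\ \min_\Gamma f\ge-\eta\}.$$
By Lemma 1, $\mathbb P(E)\ge\exp(-C\eta^{-1/\nu})$.

Choose $2(n+1)$ dyadic intervals of length $\Theta(1/n)$ with disjoint doubles. On each run, at least half of the sets $2I\times[0,1]^{d-1}$ contain no evaluated point and do not contain $\hat x$. For some $I$, the subset $E_I\subseteq E$ on which this happens has probability at least $\mathbb P(E)/2$.

Let $\psi(x)=3\eta\,b_I(x_1)$, so that $\|\psi\|\le C\eta n^\nu$. Adding $\psi$ to a function in $E_I$ leaves the run unchanged. The returned value remains at most $\eta$, while the maximum becomes at least $2\eta$. By Lemma 1,
$$\mathbb Er\ge\eta\,\mathbb P(E_I+\psi)\ge\eta\exp\big(-C\eta^{-1/\nu}-C\eta^2n^{2\nu}\big).$$
Take $\eta=n^{-2\nu^2/(2\nu+1)}$. ∎

*Proof of Corollary 1.* Apply Theorem 1 with $L=\log(C/\varepsilon)$ and Theorem 3 with $L=\log(1/\varepsilon)$. ∎

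*Proof of Corollary 2.* Run LaTS with $L=c\,(n/\log^qn)^{2\nu/(2\nu+1)}$, where $c$ is small enough that the bound of Theorem 2 is at most $n$. With probability at least $1-2e^{-2L}$, it finishes within budget with loss at most $e^{-L}$. By Cauchy–Schwarz, the remaining event contributes at most $Ce^{-L}$. This proves the upper bound.

For $\nu>1$, the lower bound is Theorem 4. For $\nu<1$, take $L=Cn^{2\nu/(2\nu+1)}$ with $C$ large. By Theorem 3, no procedure with at most $n$ evaluations has expected loss at most $e^{-L}$. ∎
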